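# Diagonalize Before You Train: State Space Models with Equal Expressivity and Exponentially Different Training Times

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) store their recurrence in a structured form, such as diagonal plus low rank (DPLR). This form comes from a change of basis, so it leaves the representable maps unchanged, and its usual justification is a lower cost per step. Whether it can also change the complexity of *training* has remained open. We prove that it can, by an exponential factor. We compare the dense and DPLR parameterizations of one class of orthogonal SSMs, trained by Langevin dynamics on the same squared loss. With $2n+4$ states, the DPLR model learns every linear system of order $n$ and memory $L$ to error $\varepsilon$ in time $\mathrm{poly}(n,L,1/\varepsilon)$, both from random initialization and after pretraining on any other system. After pretraining, the dense model can require time $L^{\Omega(n)}$, even with polynomially many extra states. Both loss landscapes are free of bad valleys. The dense model fails because the eigenvalues it has already learned repel the ones it still needs.

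## 1 Introduction

A linear recurrent layer maps an input sequence to an output through a hidden state $x_t=Ax_{t-1}+Bu_t$. The S4 model [1] takes $A$ to be a normal matrix plus a low-rank term and then diagonalizes the normal part. The resulting **DPLR** layer computes the same maps as the dense layer it came from.

Experiments suggest that structure also matters for optimization. Structured recurrences learn long dependencies on which dense linear recurrences struggle, even when the target is itself a linear system [2, 3]. Existing explanations concern initialization, normalization and curvature. To our knowledge, no theorem separates the training times of two equally expressive, equally smooth parameterizations of a linear recurrence.

Such a theorem needs a global convergence guarantee for one parameterization. The guarantee of Hardt, Ma and Recht [4] requires conditions on the roots of the target system. It also needs a lower bound for the other parameterization. This cannot come from an energy barrier, because a change of basis carries descent paths from one to the other.

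We prove both statements for a class of orthogonal SSMs.

- **There is no energy barrier.** In both parameterizations, every point with positive loss can be improved along a path on which the loss never increases (Proposition 3).
- **DPLR trains in polynomial time.** Langevin dynamics learns every stable system of order $n$ using $2n+4$ states, with no root condition and no regularizer (Theorem 4).
- **Dense training can take exponential time.** There are two targets of order at most $n$ and memory $\mathrm{poly}(n)$ such that a dense model pretrained on the first needs time $n^{\Omega(n)}$ to learn the second (Theorem 5).

The results concern continuous-time training on the population loss. Section 3.4 describes their scope.

## 2 Background

### 2.1 Orthogonal SSMs: One Model Class, Two Parameterizations

The inputs $u_t$ are independent standard Gaussians, and the target is $y_t=\sum_{j\ge0}h_ju_{t-j}$ for a real filter $h$. We identify $h$ with the series $h(z)=\sum_jh_jz^j$. We write $\|h\|$ for its $\ell^2$ norm and $S$ for the shift $(Sh)_j=h_{j+1}$.

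**Definition 1.** For $n,L\ge1$, the class $\mathcal H(n,L)$ of filters with **order** $n$ and **memory** $L$ consists of all $h$ with
$$\|h\|\le1,\qquad \dim\operatorname{span}\{S^jh:j\ge0\}\le n,\qquad |h_j|\le e^{1-j/L}.$$

After normalization, the impulse response of every stable system with $n$ states lies in $\mathcal H(n,L)$ for some $L$.

Following Gu et al. [5], an SSM is *orthogonal* if its state holds the coefficients of the input history in an orthonormal basis. We use the following discrete-time family.

**Definition 2.** Let $d=2N$. For $U\in SO(d)$, a unit vector $p\in\mathbb R^d$ and a readout $c\in\mathbb R^d$, the model is
$$x_t=Ax_{t-1}+pu_t,\qquad \hat y_t=c^\top x_t,\qquad A=(I-pp^\top)U.$$

At each step the model rotates its state, erases the component along $p$, and writes the input there.

**Naming convention.** In the **Dense** parameterization, $U$ ranges over $SO(d)$. In the **DPLR** parameterization, $U$ is block diagonal, with $N$ planar rotations by angles $\theta_1,\dots,\theta_N$. Over $\mathbb C$, the matrix $A$ is then diagonal plus rank one.

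**Proposition 1.** *Let $x_0\sim\mathcal N(0,I)$ be independent of the inputs. Then $\mathbb E(y_t-\hat y_t)^2$ converges to*
$$\mathcal L_h(U,p,c)=\|h\|^2-2c^\top g_h+|c|^2,\qquad g_h=\sum_{j\ge0}h_jA^jp. \tag{1}$$
*Every Dense model has the same kernel $(c^\top A^jp)_j$ and the same loss as some DPLR model.*

We write $\mathcal L_h=\ell_h+|c-g_h|^2$, where $\ell_h(U,p)=\|h\|^2-|g_h|^2$ is the loss under the best readout.

### 2.2 Langevin Dynamics: Gradient Descent with Noise

We give $SO(d)$ the metric $\frac12\operatorname{tr}X^\top Y$, which restricts to $\sum_i d\theta_i^2$ on the block rotations. The parameters $p$ and $c$ carry their usual metrics. All parameters are trained jointly by the diffusion with generator
$$\beta^{-1}\Delta-\nabla\mathcal L_h\cdot\nabla .$$
This is gradient flow with isotropic noise at inverse temperature $\beta$.

The diffusion is reversible and converges to the Gibbs law $\pi_h\propto e^{-\beta\mathcal L_h}$. Under $\pi_h$, the pair $(U,p)$ has density proportional to $e^{-\beta\ell_h}$, and $c-g_h$ is an independent $\mathcal N(0,I/(2\beta))$ vector.

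**Definition 3.** To **train on $h$ after pretraining on $h'$** is to run the diffusion for $h$ from the initial law $\pi_{h'}$. We write $\tau_\varepsilon$ for the first time at which $\mathcal L_h\le\varepsilon$.

The case $h'=0$ is **random initialization**: $U$ and $p$ are uniform, and $c$ is a small Gaussian.

## 3 The Separation: Energy and Entropy in SSM Training

Section 3.1 describes the landscape shared by the two parameterizations. Sections 3.2 and 3.3 give the upper and lower bounds. All proofs are in Appendix B. Throughout, $C$ and $O(1)$ denote absolute constants.

### 3.1 The Common Landscape

The loss depends on $(U,p)$ through one scalar function, which has two useful descriptions. Let $Q$ be the compression of $U$ to $p^\perp$. We call its eigenvalues the **poles**. Together with $0$, they are the eigenvalues of $A$.

**Proposition 2.** *We have $\ell_h=\|b(S)h\|^2$, where*
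$$b(z)=1-\frac1{p^\top(I-zU)^{-1}p}=z\,\frac{\det(Q-zI)}{\det(I-zQ)}. \tag{2}$$

For DPLR, let $w_i$ be the squared norm of the $i$-th block of $p$. The first denominator in (2) is linear in $w$, and a target of order $n$ depends on at most $n$ linear functionals of it. With $n+2$ blocks, one block can therefore be emptied at no cost and reused at another frequency.

**Proposition 3 (No energy barrier).** *Let $h\in\mathcal H(n,L)$ and $d\ge2n+4$. In either parameterization, every point with $\mathcal L_h>0$ is joined to a point of strictly smaller loss by a continuous path along which the loss never increases. In particular, $\min\mathcal L_h=0$.*

### 3.2 Polynomial-Time Training of DPLR Models

A diffusion can follow a descent path only if there is enough volume around it. In the DPLR parameterization, the volume measure is flat in the angles $\theta$ and the weights $w$. Emptying a block and rotating it therefore lose only a polynomial factor of volume.

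**Theorem 4.** *Let $h\in\mathcal H(n,L)$, $\varepsilon\in(0,1)$, $d\ge2n+4$ and $\beta\ge(dL/\varepsilon)^C$. Train the DPLR model on $h$ after pretraining on any $h'\in\mathcal H(n',L')$, for any $n',L'$. Then*
$$\mathbb P(\tau_\varepsilon>t)\le\exp\Big(8\beta-\frac{t}{C\,d\,L^9\beta^3}\Big).$$

Random initialization is included. The state size depends on neither the memory nor the accuracy.

### 3.3 Eigenvalue Repulsion in Dense Models

Under Haar measure on $SO(d)$, the rotation angles have density proportional to $\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2$. The poles repel one another in a similar way.

We use this as follows. The first target forces $\Omega(n)$ poles into a small neighborhood of $1$. The second adds a slower component, which produces almost no gradient until some pole comes closer still. The poles already present make this exponentially unlikely.

**Theorem 5.** *Let $n$ be even and sufficiently large, and let $\Lambda\ge2n+4$. There are unit-norm filters $\varphi_1,\varphi_2$ such that*
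$$h'=\tfrac12\varphi_1,\qquad h=\tfrac12(\varphi_1+\alpha\varphi_2)$$
*lie in $\mathcal H(n,\Lambda^{21})$ for all $\alpha\in[0,1]$, and the following holds. Suppose that $2n+4\le d\le\Lambda$ and that either*

1. *$\Lambda^3\le\beta\le\Lambda^{n/2}$ and $\Lambda^{-3}\le\alpha\le1$, or*
2. *$1\le\beta\le\Lambda^3$ and $\alpha=\Lambda^{-3}$.*

*If the Dense model is trained on $h$ after pretraining on $h'$, then*
$$\mathbb P\big(\tau_{\alpha^2/8}\le\Lambda^{n/8}\big)\le\Lambda^{-n/40}.$$

The threshold $\alpha^2/8$ is half the energy of the new component. With $\alpha=\Lambda^{-3}$, one pair of targets is hard for every $d\in[2n+4,\Lambda]$ and every $\beta\in[1,\Lambda^{n/2}]$.

Taking $\Lambda=d=2n+4$ and $\alpha=1$ in the two theorems gives a separation at constant accuracy.

**Corollary 6 (Exponential separation).** *For large even $n$, there are targets $h',h\in\mathcal H(n,\mathrm{poly}(n))$ and a value $\beta=\mathrm{poly}(n)$ with the following property. With $2n+4$ states and probability $1-o(1)$, training on $h$ after pretraining on $h'$ reaches loss $1/8$ in time $\mathrm{poly}(n)$ for DPLR, and takes time at least $n^{n/8}$ for Dense.*

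### 3.4 Discussion

| | Dense | DPLR |
|---|---|---|
| Range of $U$ | $SO(d)$ | block rotations |
| Representable kernels | same | same |
| Lipschitz constant of $\ell_h$ | $O(L^2)$ | $O(L^2)$ |
| Descent path from every point of positive loss | yes | yes |
| Angles under the volume measure | repelling | independent |
| Worst-case training time | $L^{\Omega(n)}$ or more | $\mathrm{poly}(n,L,1/\varepsilon)$ |

**Scope of the dynamics.** Both theorems treat the diffusion at a fixed temperature, with scalar white inputs. We do not analyze finite step sizes, minibatch noise or adaptive optimizers.

**Scope of the lower bound.** Theorem 5 starts from the equilibrium of an earlier task. By averaging, it also gives an exponential lower bound from a worst-case starting point. It does not show that Dense fails from random initialization. It also does not cover unconstrained matrices $A$. We keep orthogonality on both sides so that the change of basis is the only difference.

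## 4 Summary: Why Diagonalize?

- Diagonalizing the normal part of an SSM preserves its kernels and its descent paths, but changes the volume assigned to each kernel.
- In DPLR coordinates an unused mode moves freely, and $2n+4$ states suffice for polynomial-time training.
- In dense coordinates, learned modes can keep unused ones away for exponentially long.

## References

[1] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR 2022.

[2] A. Orvieto et al. Resurrecting recurrent neural networks for long sequences. ICML 2023.

[3] N. Zucchet, A. Orvieto. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. NeurIPS 2024.

[4] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR 19, 2018.

[5] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO: state space models with generalized orthogonal basis projections. arXiv:2206.12037, 2022.

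[6] Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. NeurIPS 2024.

[7] P. Heuberger, P. Van den Hof, B. Wahlberg (eds.). *Modelling and Identification with Rational Orthogonal Basis Functions.* Springer, 2005.

[8] D. Clark. One dimensional perturbations of restricted shifts. J. Analyse Math. 25, 1972.

[9] B. Haeffele, R. Vidal. Global optimality in neural network training. CVPR 2017.

[10] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR 20, 2019.

[11] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT 2017.

[12] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal. 83, 1989.

[13] F. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. J. Math. Phys. 3, 1962.

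[14] G. Menon, T. Yu. An entropy formula for the deep linear network. Preprint, 2025.

[15] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys. 104, 1986.

[16] B. Khoruzhenko, H.-J. Sommers, K. Życzkowski. Truncations of random orthogonal matrices. Phys. Rev. E 82, 2010.

[17] R. Killip, R. Kozhan. Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. Comm. Math. Phys. 349, 2017.

[18] E. B. Davies, B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. J. Approx. Theory 141, 2006.

## A Related Work

**Learning linear systems by gradient methods.** The closest result to Theorem 4 is that of Hardt, Ma and Recht [4]. They analyze projected stochastic gradient descent in companion form, assuming that the reversed characteristic polynomial maps the unit circle into a fixed cone. With extra states, they relax this to a separation condition on the roots. Their guarantee covers finite samples and step sizes, which ours does not. Theorem 4 places no condition on the roots beyond stability.

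**Parameterizations of SSMs.** Orvieto et al. [2] compare dense and diagonal recurrences experimentally. Zucchet and Orvieto [3] relate the gap to parameter sensitivity and the structure of the Hessian. Ran-Milo et al. [6] prove exponential separations between real and complex diagonal SSMs, which represent different kernels at a given state size. Our two parameterizations represent the same kernels.

**Orthogonal SSMs.** Gu et al. [5] define orthogonal SSMs and establish their Parseval identity and their invariance under unitary changes of basis. Proposition 1 is a discrete-time version of these two properties. Orthonormal realizations are also classical in system identification [7]. The correspondence in (2) between spectral measures and Blaschke products is due to Clark [8].

**Landscapes and diffusions.** Freeing a unit through a linear dependence and then reusing it is a known argument for shallow networks [9, 10]. We study hitting times as in [11] and bound them by a path argument in the spirit of [12]. Repulsion under matrix Brownian motion goes back to Dyson [13]. The entropy of symmetry orbits has been computed for deep linear networks [14].

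## B Proof Details

We use three standard facts about the diffusion $X_t$ with Gibbs law $\pi$.

- **Killed semigroup.** Suppose $\int f^2d\pi\le K\int|\nabla f|^2d\pi$ for all smooth compactly supported $f$ that vanish on a closed set. Then the hitting time $\tau$ of that set satisfies $\|\mathbb P_\cdot(\tau>t)\|_{L^2(\pi)}\le e^{-t/(\beta K)}$.
- **Kipnis–Varadhan inequality [15].** For bounded Lipschitz $f$,
$$\mathbb P_\pi\Big(\sup_{t\le T}f(X_t)\ge1\Big)\le e\Big(\int f^2d\pi+\frac T\beta\int|\nabla f|^2d\pi\Big)^{1/2}. \tag{3}$$
- **Girsanov's formula.** Let the diffusions for $h'$ and $h$ have the same initial law. Up to a bounded stopping time $\tau$, the relative entropy of the first with respect to the second is $\frac\beta4\mathbb E_{h'}\int_0^\tau|\nabla(\mathcal L_h-\mathcal L_{h'})|^2dt$.

For a function $\phi$ holomorphic and bounded on the unit disc, $\phi(S)$ is the adjoint of multiplication by $\overline{\phi(\bar z)}$. Hence $\|\phi(S)\|\le\sup|\phi|$.

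### B.1 The Loss

**Proof of Proposition 1.** Since $AA^\top+pp^\top=I$, the state has covariance $I$ at all times. Also $\mathbb E[y_tx_t]=\sum_{j<t}h_jA^jp$. This gives (1).

For orthogonal $W$, the map $(U,p,c)\mapsto(WUW^\top,Wp,Wc)$ preserves the kernel and the loss. Every element of $SO(2N)$ is conjugate to a block rotation. ∎

**Proof of Proposition 2.** Define $b(z)=zp^\top U(I-zA)^{-1}p$. The vectors $v_j=\sum_ih_{j+i}A^ip$ satisfy $v_j=Av_{j+1}+ph_j$, so
$$|v_j|^2=|v_{j+1}|^2-(p^\top Uv_{j+1})^2+h_j^2.$$
Here $p^\top Uv_{j+1}=(b(S)h)_j$, $v_0=g_h$ and $v_j\to0$. Summing over $j$ gives $\ell_h=\|b(S)h\|^2$.

Put $P=pp^\top$ and $F(z)=p^\top(I-zU)^{-1}p$. Since $U=A+PU$ and $p^\top A=0$, the resolvent identity gives $F=1+Fb$. This is the first formula in (2).

For the second, write $U=\begin{pmatrix}u_0&r^\top\\ s&Q\end{pmatrix}$ in an orthonormal basis starting with $p$. The Schur complement formula for $1/F$ gives
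$$b(z)/z=u_0+zr^\top(I-zQ)^{-1}s.$$
Therefore the matrix $PU+(I-P)(I-zU)$ has determinant $\det(I-zQ)\,b(z)/z$. Multiplying it on the right by $U^\top$ gives a block triangular matrix with diagonal blocks $1$ and $Q^\top-zI$. ∎

We record some consequences. Write $B_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$. By (2), $b=\pm z\prod_\lambda B_\lambda$, where the product is over the poles. In particular $|b|\le1$ on the disc.

We also have $|g_h|\le\|h\|$. Since $\|A\|\le1$ and $\sum_j(j+1)|h_j|\le CL^2$, both $g_h$ and $\ell_h$ are $CL^2$-Lipschitz in $(U,p)$.

**Lemma B.1 (Change of target).** *In either parameterization, $\|d\pi_{h'}/d\pi_h\|_{L^2(\pi_h)}\le e^{4\beta\|h-h'\|}$.*

*Proof.* Put $D=\|h-h'\|\le2$. Then $|\ell_h-\ell_{h'}|\le2D$, so the marginal densities of $(U,p)$ have ratio at most $e^{4\beta D}$. The likelihood ratio of the conditional Gaussians has second moment $e^{2\beta|g_h-g_{h'}|^2}\le e^{4\beta D}$. Multiply these and take the square root. ∎

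### B.2 Descent Paths

Fix $h\in\mathcal H(n,L)$, and regard $S$ as an operator on the span of the shifts of $h$. Its spectral radius there is less than $1$. Set
$$M=1+\sum_j(j+1)\|S^jh\|\le CL^{5/2}.$$
For a probability measure $\nu$ on the circle $\mathbb T$, define
$$F_\nu(z)=\sum_{j\ge0}z^j\!\int\cos(j\theta)\,d\nu(\theta),\qquad b_\nu=1-1/F_\nu,\qquad \ell(\nu)=\|b_\nu(S)h\|^2.$$
On the disc, $\operatorname{Re}F_\nu>1/2$, so $|b_\nu|\le1$. By Proposition 2, a DPLR model has $\ell_h=\ell(\sum_iw_i\delta_{\theta_i})$.

**Lemma B.2 (Smoothness).** *Along $\nu_s=(1-s)\nu+s\nu'$, we have $|\partial_s\ell|\le16M$ and $|\partial_s^2\ell|\le256M^2$. If $\nu'=\delta_\theta$, then also $|\partial_\theta\ell|\le8M$.*

*Proof.* Let $G=F_{\nu_s}(S)^{-1}$ and $D=(F_{\nu'}-F_\nu)(S)$. These operators commute, and
$$\|G\|\le2,\qquad \|Dh\|\le2M,\qquad \|D^2h\|\le4M.$$
The vector $b_{\nu_s}(S)h=h-Gh$ has norm at most $1$. Its first two $s$-derivatives are $G^2Dh$ and $-2G^3D^2h$, with norms at most $8M$ and $64M$. Its $\theta$-derivative has norm at most $4\sum_jj\|S^jh\|\le4M$. Now differentiate its squared norm. ∎

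**Lemma B.3 (A flat direction).** *Let $N\ge n+2$. For any angles $\theta_1,\dots,\theta_N$, there is a $\xi\in\mathbb R^N$ with $\|\xi\|_\infty=1$ and $\sum_i\xi_i=0$ such that $\ell_h$ is constant on every chord of the weight simplex parallel to $\xi$.*

*Proof.* The loss depends on $w$ only through $\sum_iw_iF_{\delta_{\theta_i}}(S)$. This operator lies in the algebra of polynomials in $S$, which has dimension at most $n$. Preserving it and $\sum_iw_i$ imposes at most $n+1$ linear conditions. ∎

**Lemma B.4 (A useful frequency).** *Suppose $\ell(\nu)\ge\varepsilon$, and put $\kappa=\varepsilon^{3/2}/(4M)$. There is an angle $\theta_*$ such that $s\mapsto\ell((1-s)\nu+s\delta_{\theta_*})$ is non-increasing and at most $\ell(\nu)-\kappa s$ for $0\le s\le\kappa/(128M^2)$.*

*Proof.* Write $b=b_\nu$, and let
$$\gamma=\frac{\sqrt\varepsilon}{2M},\qquad \tilde F=\frac1{1-(1-\gamma)b}.$$
The function $\tilde F$ has real coefficients, real part greater than $1/2$, and value $1$ at $0$. By Herglotz's theorem, $\tilde F=F_{\nu'}$ for a probability measure $\nu'$.

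The derivative of $b$ in the direction $\nu'-\nu$ is
$$(\tilde F-F_\nu)/F_\nu^2=-\gamma b+\gamma^2b^2\tilde F.$$
Since $\|\tilde F(S)h\|\le M$, the derivative of $\ell$ in this direction is at most
$$-2\gamma\ell(\nu)+2\gamma^2M\sqrt{\ell(\nu)}\le-\gamma\ell(\nu)\le-2\kappa.$$
This derivative is the $\nu'$-average of the derivatives in the directions $\delta_\theta-\nu$. One of those is therefore at most $-2\kappa$. The second-derivative bound of Lemma B.2 finishes the proof. ∎

**Proof of Proposition 3.** After a fixed conjugation, we may assume that the point is DPLR. Move $c$ linearly to $g_h$. If $\ell_h=0$, we are done. Otherwise keep $c=g_h$ and make three moves.

1. Move $w$ along $\xi$ until some $w_i$ is zero.
2. Rotate $\theta_i$ to $\theta_*$.
3. Increase $w_i$ as in Lemma B.4.

The first two preserve the loss, and the third decreases it. By compactness $\ell_h$ attains its minimum, which must therefore be zero. ∎

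### B.3 The DPLR Upper Bound

Let $\mu\propto e^{-\beta\ell_h}$ be the Gibbs law of $(\theta,p)$. Under the uniform measure on the sphere, $w$ is uniform on the simplex and independent of the directions of the $N$ blocks of $p$.

**Lemma B.5.** *Let $N\ge n+2$ and $\beta\ge(dL/\varepsilon)^C$. Every smooth $f$ that vanishes on $\{\ell_h\le2\varepsilon\}$ satisfies*
$$\int f^2d\mu\le CNM^2\beta^2\int|\nabla f|^2d\mu .$$

*Proof.* Set
$$\eta=\frac1{32\beta M},\qquad s_0=\frac\kappa{128M^2N},\qquad D_i=\{w_i\le2\eta\},\qquad D=\bigcup_iD_i.$$
The assumption on $\beta$ gives $1/\beta\le\varepsilon$ and $4\eta\le s_0$.

*Step 1: emptying a block.* Fix $\theta$ and the block directions. Consider a chord $I=\{s:w+s\xi\text{ lies in the simplex}\}$. It has length at most $1$, and the density of $\mu$ is constant on it by Lemma B.3.

Suppose the chord is not contained in $D$. Let $J\subset I$ be the interval on which all weights are at least $\eta$. It contains $I\setminus D$. At its left endpoint some weight equals $\eta$, so $J$ begins with an interval of length $\eta$ that lies in $D$. Hence, for $s\in J$,
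$$f(s)^2\le\frac2\eta\int_{I\cap D}f^2+2\int_J(\partial_sf)^2.$$
On $J$ we have $|\partial_sp|^2=\sum_i\xi_i^2/(4w_i)\le N/(4\eta)$. Integrating over each chord, and then over all remaining variables, gives
$$\int f^2d\mu\le\frac3\eta\sum_i\int_{D_i}f^2d\mu+\frac N\eta\int|\nabla f|^2d\mu. \tag{4}$$

*Step 2: reusing the block.* Fix $i$, and write $s=w_i$ and $\vartheta=\theta_i$. Condition on the other angles, all block directions, and the ratios of the other weights. These determine a probability measure $\nu$, and the conditional density of $(\vartheta,s)$ is proportional to
$$(1-s)^{N-2}e^{-\beta\psi(\vartheta,s)},\qquad \psi(\vartheta,s)=\ell((1-s)\nu+s\delta_\vartheta)-\ell(\nu).$$
For $s\le s_0$, the first factor lies in $[\frac12,1]$, and $|\nabla f|^2\ge f_\vartheta^2+sf_s^2$.

On $\Omega_0=\mathbb T\times[0,2\eta]$, Lemma B.2 gives $|\beta\psi|\le1$. If $\ell(\nu)<\varepsilon$, then $f=0$ on $\Omega_0$.

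Otherwise take $\theta_*$ from Lemma B.4, and let
$$\Theta=[\theta_*,\theta_*+\eta],\qquad \Omega_1=\Theta\times[0,s_0],\qquad \Omega_2=\Theta\times[s_0/2,s_0].$$
On $\Omega_1$ we have $\beta\psi\le1-\beta\kappa s$. For each $s$,
$$\int_{\mathbb T}f^2d\vartheta\le\frac C\eta\int_\Theta f^2d\vartheta+C\int_{\mathbb T}f_\vartheta^2\,d\vartheta .$$
For each $\vartheta\in\Theta$, $s\le2\eta$ and $s'\in[s_0/2,s_0]$, Cauchy–Schwarz gives
$$f(\vartheta,s)^2\le2f(\vartheta,s')^2+2\log(1/s)\int_0^{s_0}r\,f_s(\vartheta,r)^2\,dr .$$
Integrate in $s$ and average in $s'$. With respect to Lebesgue measure, the two displays yield
$$\int_{\Omega_0}f^2\le\frac C\eta\Big(\int_{\Omega_0\cup\Omega_1}|\nabla f|^2+\int_{\Omega_2}f^2\Big).$$

The unnormalized density is at most $e$ on $\Omega_0$. It is at least $1/(2e)$ on $\Omega_0\cup\Omega_1$, and at least $e^{\beta\kappa s_0/2}/(2e)$ on $\Omega_2$. Inserting it and removing the conditioning, we obtain
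$$\int_{D_i}f^2d\mu\le\frac C\eta\Big(\int|\nabla f|^2d\mu+e^{-\beta\kappa s_0/2}\int f^2d\mu\Big). \tag{5}$$

*Step 3: combining the bounds.* Substitute (5) into (4). The coefficient of $\int f^2d\mu$ on the right is at most $CNM^2\beta^2e^{-\beta\kappa s_0/2}$, where $\kappa s_0=\varepsilon^3/(2048M^4N)$. For $\beta\ge(dL/\varepsilon)^C$, this coefficient is at most $1/2$, and the term can be moved to the left. ∎

**Proof of Theorem 4.** It suffices to bound $\tau_{3\varepsilon}$. Let $f$ vanish on $\{\mathcal L_h\le3\varepsilon\}$, and put
$$\tilde f(\theta,p,\zeta)=f(\theta,p,g_h+\zeta).$$
Then $|\nabla\tilde f|^2\le CL^4|\nabla f|^2$. In these coordinates, $\pi_h$ is the product of $\mu$ and $\mathcal N(0,I/(2\beta))$.

The event $E=\{|\zeta|^2\le\varepsilon\}$ has probability at least $1/2$, since $\beta\ge d/\varepsilon$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\tilde f^2\le C\,\mathbb E[\tilde f^21_E]+C\beta^{-1}\,\mathbb E|\nabla_\zeta\tilde f|^2.$$
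For each $\zeta\in E$, Lemma B.5 applies to $\tilde f(\cdot,\cdot,\zeta)$. Hence
$$\int f^2d\pi_h\le C\,d\,L^9\beta^2\int|\nabla f|^2d\pi_h.$$
The killed-semigroup bound, Cauchy–Schwarz and Lemma B.1 complete the proof. ∎

### B.4 The Dense Lower Bound

Let $k=n/2$. Since $\Lambda>n$, we may assume that $\Lambda$ exceeds any absolute constant. Fix the scales
$$\delta_1=\Lambda^{-9},\qquad \rho=\Lambda^{-15},\qquad \sigma_0=\Lambda^{-17},\qquad \delta_2=\Lambda^{-19},$$
and put $a_i=1-\delta_i$.

#### B.4.1 The Two Targets

Let $e_j(z)=\sqrt{1-a_1^2}\,(1-a_1z)^{-1}B_{a_1}(z)^j$ be the orthonormal Laguerre filters. Define
$$\varphi_1=e_{k-1},\qquad \varphi_2(z)=\omega(1-a_2z)^{-k},$$
where $\omega>0$ makes $\|\varphi_2\|=1$. Both filters have order $k$. By Cauchy–Schwarz, $|\varphi_2(a_2)|\le(1-a_2^2)^{-1/2}$, so $\omega\le(2\delta_2)^{k-1/2}$.

On the circle $|z|=1+\delta_2/2$, we have $|1-a_iz|\ge\delta_i/2$ and $|B_{a_1}|\le10$. Both functions are thus bounded there by $10^k\Lambda^{10}\le e^{4\Lambda}$. By Cauchy's estimate, their $j$-th coefficients have modulus at most
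$$\min\{1,e^{4\Lambda-j\delta_2/4}\}\le e^{1-j\delta_2/(16\Lambda)}.$$
Hence $\varphi_1,\varphi_2,h'$ and $h$ all lie in $\mathcal H(n,\Lambda^{21})$.

For a matrix $X$, let $\sigma(X)$ be the least singular value of $I-X$. Part (a) below is a weak form of a bound of Davies and Simon [18].

**Lemma B.6 (The slow component is hidden).** *Let $X$ be a contraction of dimension at most $\Lambda$.*

*(a) If $X$ has no eigenvalue within $\rho$ of $1$, then $\sigma(X)>2\sigma_0$.*

*(b) If $\sigma(X)\ge\sigma_0$, then $\|\varphi_2(X)\|\le\Lambda^{10-k}$.*

*(c) If $\sigma(A)\ge\sigma_0$ and $\Lambda^{-3}\le\alpha\le1$, then*
$$\mathcal L_h>\alpha^2/8,\qquad |\nabla(\mathcal L_h-\mathcal L_{h'})|\le(1+|c|)\Lambda^{30-k}.$$

*Proof.* (a) Put $R=(I-X)^{-1}$. Then $R+R^*=R^*(2I-X-X^*)R\succeq0$. In a Schur basis, the diagonal entries of $R$ have modulus at most $1/\rho$. Its strictly triangular part has Frobenius norm at most
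$$\|R+R^*\|_F\le\operatorname{tr}(R+R^*)\le2\Lambda/\rho.$$
Thus $\|R\|\le3\Lambda/\rho<1/(2\sigma_0)$.

(b) We have $\|(I-a_2X)^{-1}\|\le1/(\sigma_0-\delta_2)\le2/\sigma_0$, and $\omega(2/\sigma_0)^k\le\Lambda^{10-k}$.

(c) By (1), $\mathcal L_h-\mathcal L_{h'}$ equals a constant minus $\alpha c^\top\varphi_2(A)p$. Differentiating $(I-a_2A)^{-k}$ multiplies the bound in (b) by at most $Ck/\sigma_0$. This gives the gradient estimate.

The space $V=\operatorname{span}(e_0,\dots,e_{k-1})$ is invariant under $S$, and $S|_V$ has the single eigenvalue $a_1$. By (a) and (b),
$$|\langle\varphi_1,\varphi_2\rangle|=|(\varphi_2(S)\varphi_1)_0|\le\Lambda^{10-k}.$$
Since $|g_{\varphi_1}|\le1$ and $|g_{\varphi_2}|\le\Lambda^{10-k}$, we conclude that
$$4\ell_h=\|\varphi_1+\alpha\varphi_2\|^2-|g_{\varphi_1}+\alpha g_{\varphi_2}|^2\ge\alpha^2-5\alpha\Lambda^{10-k}>\alpha^2/2.\qquad ∎$$

#### B.4.2 Pretraining Creates a Cluster

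Let $\mathcal P_j$ be the set of real monic polynomials of degree $j$ with all roots in the open unit disc. For $q\in\mathcal P_j$, define
$$\ell_*(q)=\Big\|S\prod_{q(\lambda)=0}B_\lambda(S)\,\varphi_1\Big\|^2.$$
Adding roots cannot increase $\ell_*$. If $q$ is the characteristic polynomial of $Q$, then $\ell_*(q)=\ell_{\varphi_1}=4\ell_{h'}$.

**Lemma B.7.** *Let $r\in\mathcal P_j$ with $j<\Lambda$.*

*(a) If $\ell_*(r)\le1/2$, then $r$ has at least $k/4$ roots within $\Lambda^{-7}$ of $1$.*

*(b) If $v\in\mathcal P_1\cup\mathcal P_2$ has all its roots within $\rho$ of $1$, then $\ell_*(r)\le(1+\Lambda^{-4})\,\ell_*(vr)$.*

*Proof.* Let $X_\lambda$ be the restriction of $B_\lambda(S)$ to the complexification of $V$. Multiplication by a Blaschke factor is an isometry whose range has codimension one. So $I-X_\lambda^*X_\lambda$ is positive semidefinite of rank at most one, and its trace is
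$$\chi(\lambda)=1-|\det X_\lambda|^2=1-|B_\lambda(a_1)|^{2k}.$$
We have
$$1-|B_\lambda(a_1)|^2=\frac{(1-a_1^2)(1-|\lambda|^2)}{|1-a_1\lambda|^2},\qquad |1-a_1\lambda|\ge\max\{\delta_1,|1-\lambda|/2\}.$$
Therefore
$$\chi(\lambda)\le\min\Big\{1,\ \frac{16k\delta_1}{|1-\lambda|},\ \frac{16k|1-\lambda|}{\delta_1}\Big\}. \tag{6}$$

(a) Let $X$ be the product of the $X_\lambda$ over $0$ and the roots of $r$. The contraction $B_{a_1}(S)$ commutes with $X$ and maps $e_i$ to $e_{i-1}$. Hence $\|Xe_i\|$ is non-decreasing in $i$, and $\ell_*(r)\ge\|X\|_F^2/k$.

The quantity $\operatorname{tr}(I-X^*X)$ is subadditive over products of contractions. If $J$ roots lie within $\Lambda^{-7}$ of $1$, then (6) gives
$$\frac12\le1-\ell_*(r)\le\frac1k\sum_\lambda\chi(\lambda)\le\frac Jk+\frac{16}\Lambda .$$

(b) For every $y\in V$, $\|X_\lambda y\|^2\ge(1-\chi(\lambda))\|y\|^2$. By (6), $\chi\le16\Lambda^{-5}$ at each root of $v$. ∎

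#### B.4.3 The Cluster Repels Further Poles

Put $m=d-1$. For Haar $U$, the matrix $Q$ is distributed as the $m\times m$ corner of a Haar orthogonal matrix. The sign of the determinant is irrelevant, since the deleted row can be negated.

We use the eigenvalue law of this ensemble [16, 17] in the following form. The characteristic polynomial $q$ of $Q$ has density proportional to
$$W(q)=|q(1)q(-1)|^{-1/2}$$
with respect to Lebesgue measure on the coefficients in $\mathcal P_m$. Under $\pi_{h'}$, its density is therefore $W(q)e^{-\beta\ell_*(q)/4}/Z$, where $Z$ is the normalizing constant.

**Lemma B.8 (Repulsion).** *For $1\le\beta\le\Lambda^k$,*
$$\pi_{h'}\big(\sigma(A)\le2\sigma_0,\ \ell_*\le\tfrac13\big)\le C\Lambda^{8-k}.$$
*If also $\beta\ge\Lambda^3$, the same bound holds without the condition $\ell_*\le\frac13$.*

*Proof. Step 1: the energy is typically small.* By Proposition 3, $\ell_*$ vanishes at some $(U,p)$, and it is $\Lambda^{O(1)}$-Lipschitz. By a covering argument and invariance, a ball of operator-norm radius $s<1$ in $SO(d)\times S^{d-1}$ has uniform measure at least $(s/C)^{2d^2}$. Consequently,
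$$\pi_{h'}(\beta\ell_*>x)\le\exp\big(-x/4+C\Lambda^2\log(\beta\Lambda)\big).$$
This is at most $\Lambda^{-k}$ for $x=\Lambda^4$. It is also at most $\Lambda^{-k}$ for $x=\beta/3$ when $\beta\ge\Lambda^3$.

By Lemma B.6(a), it remains to bound the probability of
$$\mathcal E=\{q:\ \ell_*(q)\le\tfrac13,\ \ \beta\ell_*(q)\le\Lambda^4,\ \ q\text{ has a root within }\rho\text{ of }1\}.$$

*Step 2: removing the nearby root.* Each $q\in\mathcal E$ factors as $vr$, where $v$ has degree $i\in\{1,2\}$ and all its roots lie within $\rho$ of $1$. By Lemma B.7,
$$\beta\ell_*(r)\le\beta\ell_*(vr)+1,$$
and $r$ has $J\ge k/4$ roots within $\Lambda^{-7}$ of $1$.

Let $\|r\|_I=\max_{[-1,1]}|r|$. Markov's inequality states that $\|r'\|_I\le m^2\|r\|_I$. Iterating it in the Taylor series at $1$ gives $|r(z)|\le e\|r\|_I$ for $|z-1|\le\Lambda^{-2}$. Divide out the $J$ roots and apply the maximum principle on this disc. At every root $\lambda$ of $v$, we obtain
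$$|r(\lambda)|\le e\|r\|_I\Big(\frac{2\Lambda^{-7}}{\Lambda^{-2}-\Lambda^{-7}}\Big)^J\le e\Lambda^{-k}\|r\|_I. \tag{7}$$

The map $(v,r)\mapsto vr$ is at most $m^2$-to-one. Its Jacobian is the resultant, whose modulus is $\prod_{v(\lambda)=0}|r(\lambda)|$. The weight $W$ is multiplicative. Also $\int_{\mathcal P_i}W\le C$ for $i=1,2$; when $i=2$, this follows by using $(v(1),v(-1))$ as coordinates.

Define
$$Y_i=\int_{\mathcal P_{m-i}}W(r)\,e^{-\beta\ell_*(r)/4}\,\|r\|_I^i\,dr .$$
Changing variables and using (7) gives
$$Z\,\pi_{h'}(\mathcal E)\le C\Lambda^{-k}(Y_1+Y_2). \tag{8}$$

*Step 3: placing the root elsewhere.* For any $r\in\mathcal P_{m-i}$, Markov's inequality gives a subinterval of $[-1,1]$ of length $1/(2m^2)$ on which $|r|\ge\|r\|_I/2$.

The polynomials $v\in\mathcal P_i$ with all roots in this interval have Lebesgue measure at least $m^{-6}/C$. They satisfy $W(v)\ge1$ and $\ell_*(vr)\le\ell_*(r)$. The same change of variables now gives
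$$m^2Z\ge m^{-6}Y_i/C .$$
Together with (8), this proves $\pi_{h'}(\mathcal E)\le C\Lambda^{8-k}$. ∎

#### B.4.4 From Repulsion to Training Time

**Proof of Theorem 5.** Put $T=\Lambda^{k/4}=\Lambda^{n/8}$, and write $[x]$ for $x$ clipped to $[0,1]$. Let $\tau'$ be the first time at which $\sigma(A)\le\sigma_0$. By Lemma B.6(c), $\tau'\le\tau_{\alpha^2/8}$.

*Case 1.* First consider the stationary diffusion for $h'$. Apply (3) to the $\Lambda^{O(1)}$-Lipschitz function $f=[2-\sigma(A)/\sigma_0]$. By Lemma B.8,
$$\mathbb P_{h'}(\tau'\le T)\le\Lambda^{O(1)-3k/8}.$$

Along this diffusion, $\mathbb E|c|^2\le1+d$. By Lemma B.6(c) and Girsanov's formula, its relative entropy with respect to the diffusion for $h$, up to time $T\wedge\tau'$, is at most
$$\beta T\Lambda^{O(1)-2k}\le\Lambda^{O(1)-3k/4}.$$
By Pinsker's inequality, training on $h$ also satisfies $\mathbb P(\tau'\le T)\le\Lambda^{O(1)-3k/8}$.

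*Case 2.* Here $\beta\|h-h'\|\le1/2$. By Lemma B.1 and Cauchy–Schwarz, an event of probability $x$ under one of the initial laws $\pi_h,\pi_{h'}$ has probability at most $C\sqrt x$ under the other.

If $\mathcal L_h\le\alpha^2/8$, then $\sigma(A)\le\sigma_0$ and $\sqrt{\ell_*}\le2\sqrt{\ell_h}+\alpha\le2\alpha$. The $\Lambda^{O(1)}$-Lipschitz function
$$f=[2-\sigma(A)/\sigma_0]\,[2-6\ell_*]$$
therefore equals $1$ on this set. By Lemma B.8, its support has $\pi_h$-measure at most $\Lambda^{O(1)-k/2}$.

By (3), the diffusion for $h$ started from $\pi_h$ reaches loss $\alpha^2/8$ by time $T$ with probability at most $\Lambda^{O(1)-k/8}$. Started from $\pi_{h'}$, it does so with probability at most $\Lambda^{O(1)-k/16}$.

In both cases the probability is at most $\Lambda^{O(1)-n/32}$, which is below $\Lambda^{-n/40}$ for large $n$. ∎
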